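\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}_N}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}

\title{\textbf{Structured PCA with general noise,\\ and when it is linear regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which features of a noise distribution decide how well a rank-one signal can be extracted from it? We study this question without assuming independence, rotational invariance or log-concavity of the noise, for signals with i.i.d.\ entries from any centered bounded prior. Let $\Xi$ be the score of the noise, $\Gamma$ its matrix divergence, and $J=\lambda\Xi-\lambda^2\Gamma$, where $\lambda$ is the strength of the spike. We assume that $\Xi$ and $\Gamma$ are bounded in operator norm and stable under small Gaussian perturbations of the noise. Any noise of finite variance satisfies this, along subsequences, after the addition of a Wigner matrix whose variance is generic and may be arbitrarily small.

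We prove that at every $\lambda$ the spike can be exchanged for linear measurements: if the spiked matrix is accompanied by a linear Gaussian channel whose signal-to-noise matrix $S$ is a Lipschitz function of $(\Xi,\Gamma)$, the mutual information depends, to leading order, only on $S-J$. Consequently, whenever $J$ is asymptotically negative semidefinite, structured PCA has the mutual information of linear regression with design $(-J)^{1/2}$. It also has the same minimum mean-square error, for almost every level of side information. For the purely quartic ensemble this covers all $\lambda\ge3\sqrt3/4$. At every $\lambda$ we also obtain an I-MMSE relation, in integrated form. When $J$ has a macroscopic positive part, the regression model gives two-sided bounds rather than the exact value.
\end{abstract}

\part{Main part}

\section{Introduction}

The noise in real data is rarely white, and its structure is itself a source of information. The standard testing ground for this idea is the spiked matrix model
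\begin{equation}\label{eq:model}
Y_\lambda=\frac{\lambda}{N}\,xx\T+Z\in\mathbb{R}^{N\times N},
\end{equation}
in which a signal $x$ must be recovered from its rank-one imprint on a symmetric noise matrix $Z$.

For Gaussian Wigner noise the mutual information and the minimum mean-square error (MMSE) are known rigorously \cite{BDM,LM}. For other noises with independent entries, the distribution enters only through its Fisher information \cite{LKZ,KXZ,GKKZ}, and one should apply its score to the data before running PCA \cite{PWBM}. Exact results are also available for Gaussian noise with row and column correlations \cite{ZM}.

Barbier, Camilli, Mondelli and S\'aenz \cite{BCMS} opened the study of these limits for dependent non-Gaussian noise, taking $Z$ from a polynomial trace ensemble. Their replica and TAP computations show that the data should be used through a particular polynomial $J(Y)$. The prediction was extended to general potentials in \cite{BCMX} and to rectangular matrices in \cite{CSB}, and it agrees with the state evolution of the message passing algorithms of \cite{DLM}. These analyses all rest on the rotational invariance of $Z$. They leave open what plays the role of $J$, and what determines the limits of inference, when the noise has no symmetry.

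Our starting point is an observation made in passing in \cite{BCMS}: at moderate and large $\lambda$, the bulk of $J(Y)$ lies on the negative axis. A negative coupling matrix is what appears in the posterior of a linear regression. We show that this is the sign of an equivalence between the two problems. For noise laws subject only to a regularity condition, and for every centered bounded i.i.d.\ prior, we identify a matrix $J$ such that the spiked observation carries the information of a linear Gaussian channel with signal-to-noise matrix $-J$. This is literally true when $J$ is negative. In general it is true after enough linear measurements have been added to both sides to make the statement meaningful.

\section{Setting and main results}

The entries of $x$ are i.i.d.\ with law $P_X$, which is centered, has unit variance and has bounded support. The noise $Z$ is independent of $x$. Both laws and $\lambda\ge0$ are known.

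We equip the space $\Sym$ of real symmetric matrices with the inner product $\Tr AB$ and the Frobenius norm $\|\cdot\|$. For $A\in\Sym$ we write $A=A_+-A_-$ for its positive and negative parts. The letter $G$ denotes an independent matrix with density proportional to $\exp(-\frac N4\Tr G^2)$, and $Z_u:=Z+\sqrt u\,G$. Let $D:=\frac2N\nabla$, so that $D_{ij}M_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. For a matrix-valued function $f$ on $\Sym$, set
\[
(\dv f)_{jk}:=\sum_iD_{ik}f_{ji}.
\]
If $Z$ has density $p$, we define three symmetric matrices, all functions of $Z$:
\begin{equation}\label{eq:J}
\Xi:=-D\log p(Z),\qquad \Gamma:=\dv\Xi,\qquad J_\lambda:=\lambda\,\Xi-\lambda^2\,\Gamma .
\end{equation}
For Wigner noise $Z=G$, one has $\Xi=Z$ and $\Gamma=(1+1/N)I$.

\begin{hypothesis}[Regularity of the noise]\label{hyp}
For each $N$, $Z$ has a finite second moment and a positive $C^2$ density. Moreover, for $M=\Xi$ and $M=\Gamma$:
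\begin{itemize}
\item[(a)] $\E(\|M\|_\op-L)_+^4\to0$ for some constant $L$;
\item[(b)] $\displaystyle\lim_{u\downarrow0}\limsup_{N\to\infty}\frac1N\E\big\|M-\E[M\mid Z_u]\big\|^2=0$.
\end{itemize}
\end{hypothesis}

Condition (b) says that $\Xi$ and $\Gamma$ can be recovered from a slightly noisy copy of $Z$. Theorem~\ref{th:generic} below shows that the hypothesis is generic.

A \emph{linear channel with SNR matrix} $S\succeq0$ is the observation $S^{1/2}x+w$, with $w$ an independent standard Gaussian vector. It is equivalent to the regression $\Phi x+w$ for any known design with $\Phi\T\Phi=S$. We call $S$ \emph{admissible} if $S=\varphi_N(\Xi,\Gamma)$, where the maps $\varphi_N$ take positive semidefinite values, are Lipschitz for the Frobenius norm uniformly in $N$, and satisfy $\|\varphi_N(0,0)\|=O(\sqrt N)$. Examples are $hI$ for $h\ge0$, and $(J_\lambda)_\pm$. For such $S$ we set
\begin{equation}\label{eq:I}
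\cI(\lambda,S):=I\big(x\,;\,Y_\lambda,\ \widehat S^{1/2}x+w\big),\qquad \widehat S:=\E[S\mid Y_\lambda].
\end{equation}
The design is computed from the data because disclosing $S$ itself could disclose $Z$, and hence $x$. We will see that $\E\|\widehat S-S\|^2=o(N)$. Two special cases matter most.
\begin{itemize}
\item $\cI(\lambda,hI)$ is the mutual information of structured PCA with side information $\sqrt h\,x+w$. In particular $\cI(\lambda,0)=I(x;Y_\lambda)$.
\item $\cI(0,S)$ is the mutual information of linear regression with the design $S^{1/2}$, which is known and independent of $x$.
\end{itemize}

\subsection{Result 1: Exchanging the spike for linear measurements}

\begin{theorem}\label{th:main}
Assume Hypothesis~\ref{hyp}. Let $\lambda,\lambda'\ge0$ and let $S,S'$ be admissible. If $S-J_\lambda=S'-J_{\lambda'}$, then
\begin{equation}\label{eq:exchange}
\cI(\lambda,S)=\cI(\lambda',S')+o(N).
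\end{equation}
More generally, with $R:=(S-J_\lambda)-(S'-J_{\lambda'})$,
\begin{equation}\label{eq:compare}
\cI(\lambda,S)\le\cI(\lambda',S')+\sqrt{N\,\E\Tr R_+}+o(N).
\end{equation}
The parameters $\lambda,\lambda'$ may depend on $N$, provided that they stay bounded.
\end{theorem}

There is no restriction on the SNR. For instance, $\cI(\lambda,(J_\lambda)_+)=\cI(0,(J_\lambda)_-)+o(N)$ for every $\lambda$.

\subsection{Result 2: Reduction to linear regression}

Let $K_{\lambda,h}$ be the posterior covariance of $x$ given $(Y_\lambda,\sqrt h\,x+w)$, and let $\mmse(\lambda,h):=\frac1N\E\Tr K_{\lambda,h}$. Let $\mmse_{\rm lin}(S)$ be the MMSE per coordinate of the regression with design $S^{1/2}$. As usual, a small $h>0$ removes ambiguities such as the global sign of $x$.

\begin{theorem}\label{th:lin}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(a)] For all $\lambda,h\ge0$,
\[
-o(N)\ \le\ \cI\big(0,(hI-J_\lambda)_+\big)-\cI(\lambda,hI)\ \le\ \sqrt{N\,\E\Tr(J_\lambda-hI)_+}+o(N).
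\]
\item[(b)] Suppose that $\E\Tr(J_\lambda-h_0I)_+=o(N)$ for some $h_0\ge0$, and put $S_h:=(h_0I-J_\lambda)_++(h-h_0)I$. Then for every $h\ge h_0$,
\[
\cI(\lambda,hI)=\cI(0,S_h)+o(N),\qquad \int_{h_0}^{h}\big|\mmse(\lambda,r)-\mmse_{\rm lin}(S_r)\big|\,dr\to0 .
\]
\item[(c)] The condition in (b) always holds with $h_0=1$. It holds with $h_0=0$ for all $\lambda\ge2/\sqrt c$ if $c>0$ is such that $\E\Tr(cI-\Gamma)_+=o(N)$.
\end{itemize}
\end{theorem}

Thus, when $J_\lambda$ is asymptotically negative semidefinite,
\[
I(x;Y_\lambda)=I\big(x\,;\,(J_\lambda)_-^{1/2}x+w\ \big|\ Z\big)+o(N).
\]
The design depends on the noise and on $\lambda$, but not on the prior.

\subsection{Result 3: An I-MMSE relation}

For Gaussian noise, the derivative of the mutual information in the SNR is an estimation error \cite{GSV}. The lack of such a relation for structured noise is noted in \cite{BCMX,CSB}. The following holds at every SNR.

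\begin{theorem}\label{th:immse}
Assume Hypothesis~\ref{hyp}. For all $\lambda\ge0$ and $0<h_1<h_2$,
\[
\frac1N\int_{h_1}^{h_2}\Big|\,\cI(\lambda,hI)-\cI(0,hI)-\frac12\int_0^\lambda\E\Tr\big[(2s\Gamma-\Xi)K_{s,h}\big]\,ds\,\Big|\,dh\to0 .
\]
\end{theorem}

\subsection{Result 4: Every noise is regular after generic smoothing}

Some regularity is needed: if $Z$ is deterministic, for example, the spike is observed exactly. A trace of measurement noise is enough to provide it.

\begin{theorem}\label{th:generic}
Let $A=A_N$ be any sequence of random symmetric matrices with finite second moments, and let $Z=A+\sqrt\theta\,G$. Every subsequence has a further subsequence along which Hypothesis~\ref{hyp} holds for all $\theta>0$ outside a countable set. In particular, along the full sequence, Theorem~\ref{th:lin}(a) holds with errors that are $o(N)$ in $L^1(d\theta)$ on each compact subinterval of $(0,\infty)$.
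\end{theorem}

Nothing is assumed about the dependencies, the eigenvectors or the spectrum of $A$.

\section{Examples and discussion}

No smoothing is needed in the following examples. In each of them, $\Xi$ and $\Gamma$ are Lipschitz functions of $Z$, globally or on operator-norm balls, and standard tail bounds on operator norms give Hypothesis~\ref{hyp}. We write $A\approx B$ for $\E\|A-B\|^2=o(N)$.

\paragraph{Trace ensembles.} Let $p\propto\exp(-\frac N2\Tr V)$ for a confining polynomial $V$, with limiting spectral law $\rho$. Then
\[
\Xi=V'(Z),\qquad \Gamma\approx\int\frac{V'(Z)-V'(z)}{Z-z}\,d\rho(z),
\]
so $J_\lambda$ is the pre-processing function of \cite{BCMX}. For the unit-variance quartic ensemble, $V(z)=\mu z^2/2+\gamma z^4/4$, we get
\[
J_\lambda\approx\mu\lambda Z-\gamma\lambda^2Z^2+\gamma\lambda Z^3-\lambda^2(\mu+\gamma)I .
\]
Up to the constant, this is the polynomial of \cite{BCMS}. For $\mu=0$ the support of $\rho$ is $[-\sqrt3,\sqrt3]$, and $J_\lambda$ is negative on it exactly when $\lambda\ge3\sqrt3/4\simeq1.30$. The equivalent regression has a rotationally invariant design. Its replica formula was predicted in \cite{TUK,TCVS} and proved in special cases in \cite{BMMK,LFSW}. Theorem~\ref{th:lin} explains why the fixed point equations of \cite{BCMX} have the form of those for regression.

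\paragraph{Independent entries.} Let the $\sqrt NZ_{ij}$, $i\le j$, be i.i.d.\ with finite variance and density $e^{-v}$, where $v''$ and $v'''$ are bounded. Off the diagonal, $\Xi_{ij}=v'(\sqrt NZ_{ij})/\sqrt N$ is the transformation of \cite{LKZ,PWBM}. Moreover $\Gamma\approx cI$, where $c$ is the Fisher information of $e^{-v}$. The threshold $2/\sqrt c$ in Theorem~\ref{th:lin}(c) is then exactly the point where $J_\lambda$ becomes negative.

\paragraph{Correlated Gaussian noise.} If $Z$ is centered Gaussian with covariance at least a constant multiple of that of $G$, then $\Xi$ is linear in $Z$ and $\Gamma=\E\,\Xi^2$. For a variance profile, $J_\lambda$ is, up to normalization, the matrix analysed in \cite{MKK}. For $Z=\Sigma^{1/2}G\Sigma^{1/2}$,
\[
J_\lambda\approx\lambda\Sigma^{-1}Z\Sigma^{-1}-\lambda^2\,\frac{\Tr\Sigma^{-1}}{N}\,\Sigma^{-1}.
\]
When $\Sigma$ is Toeplitz, the equivalent channel has intersymbol interference. The equivalence therefore involves the matrix $J_\lambda$, in the basis where the prior factorizes, and not just its spectrum.

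\paragraph{What is proved, and what is not.} All the theorems are proved in full below. When $J_\lambda-hI$ has a macroscopic positive part, Theorems~\ref{th:main} and~\ref{th:immse} remain exact, but we do not obtain a closed formula for $\cI(\lambda,hI)$. For Wigner noise without side information this is the range $\lambda<2$. The equivalence concerns information and MMSE; we make no claim about efficient algorithms.

\section{Methods}

\subsection{The score acts linearly on the signal}

The gradient of the log-likelihood $x\mapsto\log p(Y-\lambda xx\T/N)$ at the true signal is $\lambda\Xi x$. Under the posterior this is a priori an arbitrary function of $x$. We show that, given a little side information, it is asymptotically affine with slope $J_\lambda$ (Proposition~\ref{prop:lin}). For a Gaussian signal this comes from the isometry for the Skorokhod integral \cite{Nualart}. For a general signal, integration by parts with a Stein kernel \cite{Stein} leaves a remainder that need not be small. However, this remainder can be \emph{estimated} from arbitrarily weak side information, so it does not fluctuate under the posterior.

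\subsection{Gaussian decoys}

We cannot simply differentiate in $\lambda$, because the design in \eqref{eq:I} moves with the data in an uncontrolled way. Instead we hide two auxiliary Gaussian vectors $g,g'$ in the matrix. With $y=g+\sqrt t\,x$ and $y'=g'+\sqrt t\,x$, one has the identity
\begin{equation}\label{eq:decoy}
s\,xx\T+gg\T-yg'^{\intercal}-g'y\T=(s+t)\,xx\T+yy\T-yy'^{\intercal}-y'y\T .
\end{equation}
The same matrix thus becomes a spiked matrix of strength $s$ if we reveal $(y,g')$ and then $g$, and one of strength $s+t$ if we reveal $(y,y')$. Since its score is affine, each decoy is nearly Gaussian under the posterior. Revealing a combination of a decoy and $x$ therefore amounts to a linear measurement of $x$. Adding up these measurements gives exactly $J_s-J_{s+t}$.

The use of an auxiliary copy and a change of basis was suggested to us by the doubling argument of \cite{GN}. The use of transport inequalities to compare entropies follows \cite{PW}.

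\part{Supplementary Information}

\section{Notations and tools}

For random vectors or matrices, $A\approx B$ means $\E\|A-B\|^2=o(N)$. Differential entropy is denoted by $\mathsf h$. The score of a density is the gradient of its logarithm, and the Fisher information $\mathsf J$ is the mean squared norm of the score. We use the following classical facts.

\begin{itemize}
\item[(T1)] \emph{Logarithmic Sobolev and transport inequalities} \cite{Gross,Tal}. If $\nu=\mathcal N(m,F^{-1})$ with $F\succeq\varepsilon I$, and $g\sim\mu$ has score $\zeta$, then
$W_2^2(\mu,\nu)\le\frac2\varepsilon\,\mathrm{KL}(\mu\|\nu)\le\varepsilon^{-2}\,\E\|\zeta+F(g-m)\|^2$.
\item[(T2)] \emph{HWI inequality, flat case} \cite{OV}. For laws with finite second moments,
$|\mathsf h(\mu)-\mathsf h(\nu)|\le W_2(\mu,\nu)\max(\mathsf J(\mu),\mathsf J(\nu))^{1/2}$.
\item[(T3)] \emph{Linear channels} \cite{GSV,PP}. For any prior with finite variance, the mutual information is increasing and concave in the SNR matrix, with gradient $\frac12\E K$, where $K$ is the posterior covariance. Along the direction $hI$, $\frac{d}{dh}\E\Tr K=-\E\|K\|^2$. Independent channels combine by adding their SNR matrices.
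\end{itemize}
We also use that a Lipschitz function, applied to symmetric matrices through their eigenvalues, is Lipschitz for the Frobenius norm.

For data $\cD$ and a $\cD$-measurable $S\succeq0$, we write $I[\cD;S]:=I(x;\cD,S^{1/2}x+w)$.

\begin{lemma}[Changing the design]\label{lem:design}
If $S,S'\succeq0$ are $\cD$-measurable, then $I[\cD;S]\le I[\cD;S']+\sqrt{N\,\E\Tr(S-S')_+}$. In particular, $S\approx S'$ implies $I[\cD;S]=I[\cD;S']+o(N)$.
\end{lemma}

\begin{proof}
Let $B=(S-S')_+$, so that $S\preceq S'+B$. Let $K$ be the posterior covariance given $\cD$ and the channel $S'$. By the Gaussian maximum entropy bound, the channel $B$ adds at most
\[
\tfrac12\,\E\log\det(I+B^{1/2}KB^{1/2})\le\E\Tr(B^{1/2}KB^{1/2})^{1/2}\le(\E\Tr B\ \E\Tr K)^{1/2}.
\]
Finally, $\E\Tr K\le N$.
\end{proof}

We may therefore write $I[\cD;S]$, up to $o(N)$, for any $S$ that has a $\cD$-measurable approximation $\widehat S\approx S$ with $\widehat S\succeq0$.

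\begin{lemma}[Revealing a nearly Gaussian vector]\label{lem:gauss}
Let $g$ be a square integrable random vector. Suppose that its conditional law given $(x,\cD)$ has a positive $C^1$ density whose score $\zeta$ satisfies
\[
\E\|\zeta\|^2=O(N),\qquad\zeta\approx-Fg+Bx+b .
\]
Here $F,B,b$ are $\cD$-measurable, and $\varepsilon I\preceq F\preceq CI$ for constants $\varepsilon,C>0$. Then, for any scalar $c$,
\[
I(x;\cD,g+cx)=I\big[\cD;\,(F^{-1}B+cI)\T F\,(F^{-1}B+cI)\big]+o(N).
\]
\end{lemma}

\begin{proof}
Let $g^*$ have conditional law $\mathcal N(F^{-1}(Bx+b),F^{-1})$ given $(x,\cD)$. By (T1) we can couple it with $g$, conditionally on $(x,\cD)$, so that $g^*\approx g$. Given $(x,\cD)$, both $g+cx$ and $g^*+cx$ have mean Fisher information $O(N)$. By convexity of $\mathsf J$, the same holds given $\cD$ alone. By (T2) and Cauchy--Schwarz, replacing $g$ with $g^*$ changes both $\mathsf h(g+cx\mid\cD)$ and $\mathsf h(g+cx\mid x,\cD)$ by $o(N)$. Finally,
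\[
F^{1/2}(g^*+cx-F^{-1}b)=F^{1/2}(F^{-1}B+cI)x+w,
\]
where $w$ is standard Gaussian and independent of $(x,\cD)$.
\end{proof}

\section{The score acts linearly on the signal}

Hypothesis~\ref{hyp} is in force in this section and the next.

\subsection{A smooth surrogate for the score}

Let $\Xi_u$ and $\Gamma_u$ be the matrices \eqref{eq:J} for the noise $Z_u$. Set $\Psi:=\Xi^2-\Gamma$, so that $\Psi_{jk}=p^{-1}\sum_iD_{ji}D_{ik}p$. Derivatives commute with convolution, hence
\begin{equation}\label{eq:mart}
\Xi_u=\E[\Xi\mid Z_u],\qquad \Xi_u^2-\Gamma_u=\E[\Psi\mid Z_u].
\end{equation}
It follows that $\Gamma_u=\E[\Gamma-(\Xi-\Xi_u)^2\mid Z_u]$. Since $\|M^2\|\le\|M\|_\op\|M\|$, Hypothesis~\ref{hyp} gives
\begin{equation}\label{eq:omega}
\limsup_{N\to\infty}\ \sup_{u\le2\delta}\ \frac1N\E\big[\|\Xi_u-\Xi\|^2+\|\Gamma_u-\Gamma\|^2\big]=:\omega(\delta)\longrightarrow0\quad\text{as }\delta\downarrow0 .
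\end{equation}

The function $\Xi(\cdot)$ may behave badly at the observed matrix, which is atypical for the noise. The next lemma replaces it with a function that behaves well at both $Z$ and $Y$.

\begin{lemma}\label{lem:surrogate}
Let $P\in\Sym$ be independent of $Z$, with $\E\|P\|^2=O(1)$, and let $Y=Z+P$. For each fixed $\delta>0$ there are $u\in[\delta,2\delta]$ and a smooth $F:\Sym\to\Sym$, with derivatives of polynomial growth, such that the following hold for $f(M):=\E_GF(M+\sqrt u\,G)$.
\begin{itemize}
\item[(i)] The operator norms of $F(Z_u)$ and $F(Z_u+P)$ have bounded moments of all orders, and $\Delta:=F(Z_u+P)-F(Z_u)$ satisfies $\E\|\Delta\|^2=O(1)$.
\item[(ii)] Each of $\E\|f(Z)-\Xi\|^2$, $\E\|f(Y)-\Xi\|^2$ and $\E\|\dv f(Y)-\Gamma\|^2$ is at most $N\omega(\delta)+o(N)$.
\end{itemize}
In particular, there are $Y$-measurable matrices $\widehat\Xi\approx\Xi$ and $\widehat\Gamma\approx\Gamma$ of operator norm at most $L$. Also $\E[S\mid Y]\approx S$ for every admissible $S$.
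\end{lemma}

\begin{proof}
Let $P^*$ equal $P$ or $0$ according to an independent fair coin. Let $F_u$ be $-D\log$ of the density of $Z_u+P^*$. As for any Gaussian convolution, $F_u$ is smooth with derivatives of polynomial growth, and
\[
F_u(Z_u+P^*)=\E[\Xi_u\mid Z_u+P^*]=u^{-1/2}\,\E[G\mid Z_u+P^*].
\]
The last expression gives the moment bounds in (i). De Bruijn's identity \cite{Stam} gives
\[
-\frac{d}{du}I(P^*;Z_u+P^*)=\frac N4\,\E\|\Xi_u-F_u(Z_u+P^*)\|^2 .
\]
Moreover $I(P^*;Z_\delta+P^*)\le I(P^*;\sqrt\delta\,G+P^*)\le N\E\|P\|^2/(4\delta)$. Hence for some $u\in[\delta,2\delta]$, writing $F=F_u$,
\begin{equation}\label{eq:close}
\E\|F(Z_u)-\Xi_u\|^2+\E\|F(Z_u+P)-\Xi_u\|^2\le2\delta^{-2}\,\E\|P\|^2=O(1).
\end{equation}
This proves (i).

Gaussian integration by parts gives
\begin{equation}\label{eq:Df}
D_{ik}f(M)=u^{-1/2}\,\E_G\big[G_{ik}F(M+\sqrt u\,G)\big].
\end{equation}
In particular $\dv f(Y)=u^{-1/2}\E_G[F(Z_u+P)G]$. By \eqref{eq:close}, $f(Z)$ and $f(Y)$ are within $O(1)$ of $\E[\Xi_u\mid Z]$ in $L^2$. Likewise, $\dv f(Y)$ is within $O(1)$ of $u^{-1/2}\E_G[\Xi_uG]=\E[\Gamma_u\mid Z]$. Now (ii) follows from \eqref{eq:omega}.

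Since $\delta$ is arbitrary, $\E[\Xi\mid Y]\approx\Xi$ and $\E[\Gamma\mid Y]\approx\Gamma$. Truncating the eigenvalues at $\pm L$ gives $\widehat\Xi$ and $\widehat\Gamma$. Finally $\varphi_N(\widehat\Xi,\widehat\Gamma)\approx S$, which implies $\E[S\mid Y]\approx S$.
\end{proof}

\subsection{Linearity}

We call a law \emph{smooth} if it is standard Gaussian, or if it is the law of $(x_1+\eta z)/\sqrt{1+\eta^2}$ with $x_1\sim P_X$, $z$ an independent standard Gaussian and $\eta>0$. A smooth law with density $q$ has the Stein kernel
\[
\tau(r):=\frac1{q(r)}\int_r^\infty r'q(r')\,dr'=-\frac1{q(r)}\int_{-\infty}^r r'q(r')\,dr' .
\]
It satisfies $\E[\xi\phi(\xi)]=\E[\tau(\xi)\phi'(\xi)]$ for $\xi\sim q$, and in particular $\E\,\tau(\xi)=1$. It is also smooth and bounded. To see the bound, write $q$ as a mixture of Gaussian densities with a common variance and bounded centers, and bound the ratio for each of them, using the first expression for $r\ge0$ and the second for $r<0$.

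Fix $k$. Let $X\in\mathbb R^{N\times k}$ be independent of $Z$, with independent columns, each having i.i.d.\ entries from a smooth law. Let $C$ be a bounded symmetric $k\times k$ matrix and $Y=Z+XCX\T/N$. For $\varepsilon>0$, introduce the side information
\[
\cW_\varepsilon:=\big(X+\varepsilon^{-1/2}W,\ \tau(X)+\varepsilon^{-1/2}W'\big),
\]
where $W,W'$ are independent standard Gaussian matrices and each entry of $X$ is passed through the Stein kernel of its law. We note two properties.

First, $I(X;\cW_\varepsilon)=O(\varepsilon N)$. So adding $\cW_\varepsilon$ to the data changes any mutual information about a column of $X$ by $O(\varepsilon N)$.

Second, for every $Y$-measurable matrix $M$,
\begin{equation}\label{eq:absorb}
\E\big\|MX-M(X+\varepsilon^{-1/2}W)\big\|^2=k\,\varepsilon^{-1}\,\E\|M\|^2 .
\end{equation}
Thus if $M\approx0$, then $MX$ is asymptotically a function of $(Y,\cW_\varepsilon)$.

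\begin{proposition}\label{prop:lin}
Fix $\varepsilon>0$. Let $\widehat\Xi\approx\Xi$ and $\widehat\Gamma\approx\Gamma$ be $Y$-measurable and bounded in operator norm. There is a square integrable $(Y,\cW_\varepsilon)$-measurable matrix $b$ such that
\[
\Xi X\approx\widehat\Xi X-\widehat\Gamma XC+b .
\]
\end{proposition}

\begin{proof}
Fix $\delta$ and take $u,F,f,\Delta$ from Lemma~\ref{lem:surrogate}. Constants may depend on $\delta$ and $\varepsilon$ until the last step. Fix a column $\xi$ of $X$, and let $v$ be the corresponding column of $XC$. Put $\tau_i=\tau(\xi_i)$ and $a_i=\tau_i-1$. Each of the vectors $v$ and $a$ has i.i.d.\ centered entries and is independent of $Z$.

Write $\partial_i=\partial/\partial\xi_i$. Since $\partial_iY=(e_iv\T+ve_i\T)/N$, equation \eqref{eq:Df} gives
\[
\partial_if(Y)=\sum_lv_lD_{il}f(Y)=u^{-1/2}\,\E_G\big[(Gv)_i\,F(Z_u+P)\big],\qquad P=XCX\T/N .
\]
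For $c\in\mathbb R^N$, define the matrix
\[
f_c(M):=u^{-1/2}\,\E_G\big[F(M+\sqrt u\,G)\diag(c)\,G\big],\qquad\text{that is,}\quad (f_c)_{jl}=\sum_ic_iD_{il}f_{ji}.
\]
It is linear in $c$, and $f_{\mathbf 1}=\dv f$.

\medskip\noindent\emph{Step 1: three estimates.} We claim that
\begin{align}
\sum_{i,l}\E\|D_{il}f(M)\|^2&=O(1)\qquad\text{for }M=Z\text{ and }M=Y,\label{eq:E1}\\
\sum_i\E\Big\|\sum_lv_lD_{il}f(Y)\Big\|^2&=O(\sqrt N),\label{eq:E2}\\
\E\|f_a(Y)\|^2&=O(1).\label{eq:E3}
\end{align}
We use Bessel's inequality: if a random vector $(\beta_i)$ has second moment matrix at most $\kappa I$, then $\sum_i\|\E[\beta_iH]\|^2\le\kappa\,\E\|H\|^2$ for any random matrix $H$.

The entries of $G$ have covariance at most $2/N$, and $\E\|F\|^2=O(N)$ at both points. With \eqref{eq:Df}, this gives \eqref{eq:E1}.

If $Y$ is replaced by $Z$ in \eqref{eq:E2} and \eqref{eq:E3}, then both left-hand sides are $O(1)$. Indeed, we can average over $v$ or $a$ first and use \eqref{eq:E1}. It remains to bound the contribution of $\Delta$.

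For \eqref{eq:E2}, the vector $Gv$ has covariance at most $2\|v\|^2/N$ given $v$. So the contribution is at most a constant times
\[
\E\Big[\frac{\|v\|^2}{N}\|\Delta\|^2\Big]\le\big(\E\|\Delta\|^2\big)^{1/2}\Big(\E\Big[\frac{\|v\|^4}{N^2}\,N\|\Delta\|_\op^2\Big]\Big)^{1/2}=O(\sqrt N).
\]
For \eqref{eq:E3}, $a$ is bounded, so the contribution is at most a constant times $\E\|\Delta\|^2\,\E\|G\|_\op^2=O(1)$.

\medskip\noindent\emph{Step 2: integration by parts.} Let $U=f(Y)-f(Z)$, with columns $U_i$, and view it as a function of $\xi$. Put $d_i^*:=\xi_i-\tau_i\partial_i$. The Stein identity reads $\E[(d_i^*\phi)\psi]=\E[\tau_i\phi\,\partial_i\psi]$, and we have $\partial_jd_i^*=d_i^*\partial_j+\delta_{ij}(1-\tau'(\xi_i)\partial_i)$. We apply the identity twice. The terms containing $\tau'$ cancel, and we get
\[
\E\Big\|\sum_id_i^*U_i\Big\|^2=\sum_i\E\,\tau_i\|U_i\|^2+\sum_{i,j}\E\,\tau_i\tau_j\,\langle\partial_iU_j,\partial_jU_i\rangle .
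\]
The right-hand side is at most a constant times $\E\|U\|^2+\sum_i\E\|\partial_if(Y)\|^2$. This is $O(\sqrt N)$, by Lemma~\ref{lem:surrogate}(i) and \eqref{eq:E2}. On the other hand, $\sum_id_i^*U_i=U\xi-f_{\mathbf 1+a}(Y)v$. Therefore
\begin{equation}\label{eq:sk}
f(Z)\xi\approx f(Y)\xi-\dv f(Y)\,v-f_a(Y)\,v .
\end{equation}

\noindent\emph{Step 3: the remainder can be estimated.} From $\cW_\varepsilon$ we can form $\widehat a=a+n$ and $\widehat v=v+n'$. Here $n$ and $n'$ have i.i.d.\ centered entries of bounded variance, and they are independent of each other and of $(X,Z)$. Then
\[
f_{\widehat a}(Y)\widehat v-f_a(Y)v=f_n(Y)v+f_a(Y)n'+f_n(Y)n' .
\]
Average over $n$ and $n'$ first. The mean squares of the three terms are then bounded by constant multiples of \eqref{eq:E2}, \eqref{eq:E3} and \eqref{eq:E1} respectively. Hence $f_a(Y)v\approx f_{\widehat a}(Y)\widehat v$, and the latter is $(Y,\cW_\varepsilon)$-measurable.

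\medskip\noindent\emph{Step 4: removing $\delta$.} By independence, $\E\|(\Xi-f(Z))\xi\|^2=\E\|\Xi-f(Z)\|^2$. Apply \eqref{eq:absorb} to $f(Y)-\widehat\Xi$ and to $\dv f(Y)-\widehat\Gamma$, and use Lemma~\ref{lem:surrogate}(ii). Together with \eqref{eq:sk} and Step 3, this shows that $\Xi\xi-\widehat\Xi\xi+\widehat\Gamma v$ is within mean square $C_\varepsilon N\omega(\delta)+o(N)$ of a function of $(Y,\cW_\varepsilon)$, where $C_\varepsilon$ does not depend on $\delta$. The best such function is the conditional expectation, which does not depend on $\delta$ either. We take it as the column of $b$ and let $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:pos}
For every $s\ge0$ we have $(I-J_s)_-\approx0$. Moreover $\Gamma_-\approx0$.
\end{lemma}

\begin{proof}
Let $X=g$ be a standard Gaussian vector, $Y=Z+s\,gg\T/N$, and $H=I-s\widehat\Xi+s^2\widehat\Gamma$. Given $(Y,\cW_\varepsilon)$, the score of $g$ is $-(1+\varepsilon)g+s\Xi g$ plus a function of $\cW_\varepsilon$. By Proposition~\ref{prop:lin}, it satisfies $\zeta\approx-(H+\varepsilon I)g+b$ for some $(Y,\cW_\varepsilon)$-measurable $b$.

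Let $\Pi$ be the spectral projector of $H$ on $(-\infty,-\varepsilon]$, and let $\widetilde g=g-\E[g\mid Y,\cW_\varepsilon]$. Integration by parts under the posterior gives
\[
\E\Tr\Pi=-\E\,\zeta\T\Pi\widetilde g=\E\,\widetilde g\T(H+\varepsilon I)\Pi\widetilde g+o(N)\le o(N).
\]
Since $H$ is bounded, $\E\|H_-\|^2\le\varepsilon^2N+o(N)$. As $\varepsilon$ is arbitrary, the first claim follows. For the second, write $\Gamma=s^{-2}(I-J_s)+s^{-1}\Xi-s^{-2}I$ and let $s\to\infty$ after $N\to\infty$.
\end{proof}

From now on we choose $\widehat\Gamma\succeq0$.

\section{Proof of Theorem \ref{th:main}}

In the first two subsections the entries of $x$ have a smooth law. The last subsection returns to $P_X$.

\subsection{One step}

Let $s\ge0$ and $t>0$ be bounded. Define
\begin{gather*}
M:=(I-J_1)_+,\qquad M':=I+(1+t)\Gamma_+,\qquad B:=(s-1)\sqrt t\,\Gamma_+,\\
Q_c:=(M'^{-1}B+cI)\,M'\,(M'^{-1}B+cI)=B^2M'^{-1}+2cB+c^2M' .
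\end{gather*}
The matrices $M$ and $Q_c$ are admissible, and $Q_0\preceq(s-1)^2t\,\Gamma_+$. By Lemma~\ref{lem:pos},
\begin{equation}\label{eq:algebra}
Q_{\sqrt t}-Q_0+tM-2tI\approx-t\,\Xi+(2st+t^2)\Gamma=J_s-J_{s+t}.
\end{equation}

\begin{proposition}\label{prop:step}
For every admissible $S$,
\[
\cI(s+t,\ S+Q_0+2tI)=\cI(s,\ S+Q_{\sqrt t}+tM)+o(N).
\]
\end{proposition}

\begin{proof}
Let $g,g'$ be independent standard Gaussian vectors, $y=g+\sqrt t\,x$ and $y'=g'+\sqrt t\,x$. Set
\[
Y^{(2)}=Y_s+\frac{gg\T}{N},\qquad Y^{(3)}=Y^{(2)}-\frac{yg'^{\intercal}+g'y\T}{N}.
\]
By Lemma~\ref{lem:surrogate}, admissible matrices can be estimated from any one of $Y_s$, $Y_{s+t}$, $Y^{(2)}$ and $Y^{(3)}$. So every quantity $I[\,\cdot\,;\cdot\,]$ below is well defined up to $o(N)$. We claim that for every admissible $T$ and bounded $c$,
\begin{align}
I[Y^{(2)},g+cx;\,T]&=I[Y^{(2)};\,T+c^2M]+o(N),\label{eq:d1}\\
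I[Y^{(3)},y,g'+cx;\,T]&=I[Y^{(3)},y;\,T+Q_c]+o(N).\label{eq:d2}
\end{align}

\emph{Proof of \eqref{eq:d1}.} Take $X=(x,g)$ and $C=\diag(s,1)$. Let $\cD$ consist of $Y^{(2)}$, $\cW_\varepsilon$ and the linear channel $T$, with a design computed from $Y^{(2)}$. Given $(x,Y^{(2)})$, that channel is independent of $g$. So the score of $g$ given $(x,\cD)$ is $-(1+\varepsilon)g+\Xi g$ plus a function of $\cD$. By Proposition~\ref{prop:lin}, it satisfies
\[
\zeta\approx-(I-\widehat\Xi+\widehat\Gamma+\varepsilon I)g+b
\]
for some $\cD$-measurable $b$. By Lemma~\ref{lem:pos} and \eqref{eq:absorb}, we may replace $I-\widehat\Xi+\widehat\Gamma$ by its positive part at the price of changing $b$. Lemma~\ref{lem:gauss} now gives \eqref{eq:d1}, with $\cW_\varepsilon$ added on both sides and with $M+\varepsilon I$ in place of $M$. By Lemma~\ref{lem:design}, undoing these two changes costs $O(\sqrt\varepsilon N)$. We let $\varepsilon\downarrow0$ after $N\to\infty$.

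\emph{Proof of \eqref{eq:d2}.} Take $X=(x,g,g')$. Then $Y^{(3)}=Z+XCX\T/N$ and $y=X\alpha$, where
\[
C=\begin{pmatrix}s&0&-\sqrt t\\0&1&-1\\-\sqrt t&-1&0\end{pmatrix},\qquad\alpha=\begin{pmatrix}\sqrt t\\1\\0\end{pmatrix},\qquad XC\alpha=y+(s-1)\sqrt t\,x-(1+t)g' .
\]
Let $\cD$ consist of $Y^{(3)}$, $y$, $\cW_\varepsilon$ and the channel $T$. The pair $(x,y)$ determines $g$. So the score of $g'$ given $(x,\cD)$ is $-(1+\varepsilon)g'-\Xi y$ plus a function of $\cD$. Proposition~\ref{prop:lin} gives $\Xi y\approx\widehat\Xi y-\widehat\Gamma XC\alpha+b\alpha$. Since $y$ is part of $\cD$, the score satisfies
\[
\zeta\approx-\big((1+\varepsilon)I+(1+t)\widehat\Gamma\big)g'+(s-1)\sqrt t\,\widehat\Gamma x+b'
\]
for some $\cD$-measurable $b'$. We apply Lemma~\ref{lem:gauss} and let $\varepsilon\downarrow0$ as before.

\emph{Conclusion.} By \eqref{eq:decoy}, observing $(Y^{(3)},y,y')$ is the same as observing $Y_{s+t}$ and two independent scalar channels of SNR $t$. Hence, up to $o(N)$ in each line,
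\begin{align*}
\cI(s+t,S+Q_0+2tI)&=I[Y^{(3)},y,y';\,S+Q_0]\\
&=I[Y^{(3)},y;\,S+Q_0+Q_{\sqrt t}]&&\text{by \eqref{eq:d2} with }c=\sqrt t\\
&=I[Y^{(3)},y,g';\,S+Q_{\sqrt t}]&&\text{by \eqref{eq:d2} with }c=0\\
&=I[Y^{(2)},y;\,S+Q_{\sqrt t}]\\
&=I[Y^{(2)};\,S+Q_{\sqrt t}+tM]&&\text{by \eqref{eq:d1} with }c=\sqrt t\\
&=I[Y^{(2)},g;\,S+Q_{\sqrt t}+tM]&&\text{by \eqref{eq:d1} with }c=0\\
&=\cI(s,S+Q_{\sqrt t}+tM).
\end{align*}
In the fourth and last lines we subtracted a known matrix from the data. The revealed decoy is then independent of everything else and can be discarded.
\end{proof}

\subsection{Iteration}

Suppose that $S-J_\lambda=S'-J_{\lambda'}$ with $\lambda'<\lambda$. For $s\in[\lambda',\lambda]$, put $\kappa=(s-\lambda')/(\lambda-\lambda')$ and
\[
S_s:=\kappa S+(1-\kappa)S'+(\lambda-s)(s-\lambda')\Gamma_+ .
\]
This matrix is admissible, with $S_\lambda=S$ and $S_{\lambda'}=S'$. Since $J_s-\kappa J_\lambda-(1-\kappa)J_{\lambda'}=(\lambda-s)(s-\lambda')\Gamma$ and $\Gamma_+\approx\Gamma$, we have $S_s-J_s\approx S-J_\lambda$ for every $s$.

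Fix an integer $n$. Set $t=(\lambda-\lambda')/n$ and $E_t=2tI+t(\lambda+1)^2\Gamma_+$. For $s\in[\lambda',\lambda-t]$, the matrix $S_{s+t}+E_t-Q_0-2tI$ is positive semidefinite and admissible. We apply Proposition~\ref{prop:step} to it and use \eqref{eq:algebra}. This gives
\[
\cI(s+t,S_{s+t}+E_t)=\cI(s,S_s+E_t)+o(N).
\]
After $n$ steps, $\cI(\lambda,S+E_t)=\cI(\lambda',S'+E_t)+o(N)$. By Lemma~\ref{lem:design}, removing $E_t$ costs $O(\sqrt t\,N)$. Letting $n\to\infty$ after $N\to\infty$ proves \eqref{eq:exchange}.

For \eqref{eq:compare}, note that $R_\pm$ are admissible and that $(S+R_-)-J_\lambda=(S'+R_+)-J_{\lambda'}$. Monotonicity, \eqref{eq:exchange} and Lemma~\ref{lem:design} give
\[
\cI(\lambda,S)\le\cI(\lambda,S+R_-)=\cI(\lambda',S'+R_+)+o(N)\le\cI(\lambda',S')+\sqrt{N\,\E\Tr R_+}+o(N).
\]

\subsection{General bounded priors}

Now let $x$ have prior $P_X$. Let $z$ be an independent standard Gaussian vector, $x'=x+\eta z$ with $0<\eta\le1$, and $\sigma^2=1+\eta^2$. Write $\cI_\eta$ for the quantity \eqref{eq:I} with the signal $x'/\sigma$, whose law is smooth. We claim that
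\begin{equation}\label{eq:prior}
\big|\cI_\eta(\sigma^2\lambda,\sigma^2S)-\cI(\lambda,S)\big|\le C\eta N+o(N),
\end{equation}
with $C$ independent of $\eta$. Given this, apply \eqref{eq:compare} to $\cI_\eta$ with the rescaled parameters. The rescaling changes $\E\Tr R_+$ by $O(\eta^2N)$. Letting $\eta\downarrow0$ proves \eqref{eq:compare} for $P_X$, and \eqref{eq:exchange} is the case $R=0$.

To prove \eqref{eq:prior}, let $Y'=Z+\lambda x'x'^{\intercal}/N$, $\widehat S=\E[S\mid Y']$ and $\cD'=(Y',\widehat S^{1/2}x'+w)$. By the chain rule,
\[
\cI_\eta(\sigma^2\lambda,\sigma^2S)=I(z;\cD')+I[Y',z;S]+o(N).
\]
The first term is small. Indeed, (T1) applied to the law of $z$ given $(x,\cD')$ yields
\[
I(z;\cD')\le I(z;\cD'\mid x)\le\frac{\eta^2}{2}\,\E\big\|\lambda\Xi x'+\widehat S^{1/2}w\big\|^2=O(\eta^2N).
\]

For the second term we use one more decoy. Let $Y^*=Y_\lambda+(zg\T+gz\T)/N$ and $g_1=g-\lambda\eta x$. Observing $(Y^*,z,g)$ is the same as observing $(Y_\lambda,z,g)$. Observing $(Y^*,z,g_1)$ is the same as observing $(Y',z,g_1)$, and there $g_1$ is an independent scalar channel of SNR $\lambda^2\eta^2$. Hence
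\[
I[Y^*,z,g;S]=\cI(\lambda,S)+o(N),\qquad I[Y^*,z,g_1;S]=I[Y',z;S]+O(\eta^2N)+o(N).
\]
In both left-hand sides we may use the same design, computed from $Y^*$. Let $\cD$ consist of $Y^*$, $z$ and this channel. Since $\mathsf h(g\mid x,\cD)=\mathsf h(g_1\mid x,\cD)$, the two left-hand sides differ by $\mathsf h(g\mid\cD)-\mathsf h(g_1\mid\cD)$. The score of $g$ given $(x,\cD)$ is $\Xi z-g$, whose mean square is $O(N)$. By convexity of the Fisher information and (T2), the difference of entropies is $O(\eta N)$. This proves \eqref{eq:prior}, and with it Theorem~\ref{th:main}. \qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
For (a), apply \eqref{eq:compare} in both directions to the pairs $(\lambda,hI)$ and $(0,(hI-J_\lambda)_+)$. The matrix $R$ equals $-(J_\lambda-hI)_+$ in one direction and $(J_\lambda-hI)_+$ in the other.

For (b), the same argument with $(0,S_h)$ gives the equality of the mutual informations. By (T3), $\cI(\lambda,hI)/N$ and $\cI(0,S_h)/N$ are concave in $h$, with derivatives $\frac12\mmse(\lambda,h)$ and $\frac12\mmse_{\rm lin}(S_h)$. These derivatives lie in $[0,\frac12]$ and are monotone. By Helly's selection theorem, every subsequence has a further one along which both converge pointwise. The two limits have the same integral over every interval, so they agree almost everywhere. Dominated convergence concludes.

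The first claim in (c) is Lemma~\ref{lem:pos}. The second follows from that lemma, the subadditivity of $A\mapsto\Tr A_-$, and the identity
\[
-J_\lambda=2(I-J_{\lambda/2})+\frac{\lambda^2}{2}(\Gamma-cI)+\Big(\frac{\lambda^2c}{2}-2\Big)I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:immse}]
Let $s\in[0,\lambda]$, $h\in[h_1,h_2]$, and let $\eta>0$ be small. Let $B$ be the matrix $(2s+\eta)\Gamma-\Xi$, with the eigenvalues of $\Gamma$ and $\Xi$ truncated at $\pm L$. Then $\|B\|_\op\le C$, the matrix $hI+\eta B$ is admissible, and $hI+\eta B-J_s\approx hI-J_{s+\eta}$. Put $\widehat B=\E[B\mid Y_s]$. Theorem~\ref{th:main} and (T3) give
\begin{equation}\label{eq:incr}
\cI(s+\eta,hI)-\cI(s,hI)=\frac12\int_0^\eta\E\Tr\big[\widehat BK^{(r)}\big]\,dr+o(N),
\end{equation}
where $K^{(r)}$ is the posterior covariance given $Y_s$ and the channel $hI+r\widehat B$. The error is uniform in $(s,h,\eta)$, because Theorem~\ref{th:main} allows the parameters to depend on $N$. In particular, the left-hand side of \eqref{eq:incr} is $O(\eta N)+o(N)$.

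Conditionally on $Y_s$, the mean of $K^{(r)}$ lies between those of $K_{s,h+C\eta}$ and $K_{s,h-C\eta}$ in the semidefinite order. Hence
\[
\big|\E\Tr\widehat B(K^{(r)}-K_{s,h})\big|\le2CN\big(\mmse(s,h-C\eta)-\mmse(s,h+C\eta)\big).
\]
The integral of the right-hand side over $h\in[h_1,h_2]$ is $O(\eta N)$.

By (T3), $\int_0^\infty\E\|K_{s,h}\|^2dh\le N$. So, by Cauchy--Schwarz, replacing $\widehat B$ with $2s\Gamma-\Xi$ in $\E\Tr[\widehat BK_{s,h}]$ costs $O(\eta N)+o(N)$ in $L^1([h_1,h_2])$.

We now divide \eqref{eq:incr} by $\eta$ and integrate over $s\in[0,\lambda]$. The left-hand side becomes $\cI(\lambda,hI)-\cI(0,hI)+O(\eta N)+o(N)$. Letting $N\to\infty$ and then $\eta\downarrow0$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
The density of $Z=A+\sqrt\theta\,G$ is smooth and positive. Differentiating the Gaussian kernel gives
\[
\Xi=\theta^{-1/2}\,\E[G\mid Z],\qquad\Psi=\Xi^2-\Gamma=\theta^{-1}\,\E\big[G^2-(1+1/N)I\ \big|\ Z\big].
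\]
Since $\|G\|_\op\le3$ up to exponentially small tails, condition (a) holds for every $\theta>0$.

Let $e_N(\theta)=\frac1N\E[\|\Xi\|^2+\|\Psi\|^2]$. This is bounded uniformly in $N$ for each $\theta$. By \eqref{eq:mart}, the normalized errors in estimating $\Xi$ and $\Psi$ from $Z_u$ add up to $e_N(\theta)-e_N(\theta+u)$. In particular $e_N$ is nonincreasing. By Helly's theorem, any subsequence has a further one along which $e_N$ converges pointwise. At every continuity point of the limit, condition (b) holds for $\Xi$ and $\Psi$. By (a), it then holds for $\Gamma=\Xi^2-\Psi$ as well.

For $\theta$ in a compact subinterval of $(0,\infty)$, both mutual informations in Theorem~\ref{th:lin}(a) are $O(N)$ uniformly. For the spiked model this follows by revealing $A$. The last claim now follows from dominated convergence along subsequences.
\end{proof}

\end{document}
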